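# A Logarithmic Barrier to Propagation of Chaos in Wide Neural Networks, for Every Non-Constant Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-time behavior of the McKean–Vlasov diffusion that De Bortoli, Durmus, Fontaine and Şimşekli derived from a continuous model of stochastic gradient descent (SGD) in two-layer networks with $N$ neurons. If the gradient noise has constant variance, this diffusion minimizes an entropy-regularized risk, and the finite network follows it for a very long time. We show that these guarantees extend to no other variance profile. For every smooth, positive, non-constant profile on the circle, we construct a finite least-squares problem on which the network leaves its mean-field limit by time $O(\log N)$. This order is sharp. The lower bound follows from a realization theorem: for all small stepsizes, the limit can carry an approximation of any prescribed finite-dimensional flow on an attracting manifold of almost optimal networks. The same holds for ordinary sinusoidal neurons. In particular, the limit has in general no implicit regularizer and no unique invariant law.

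## 1 Introduction

The neurons of a wide two-layer network form an interacting particle system. Over bounded training times they become independent as the width $N$ grows, and their common law solves a mean-field equation [2, 3, 4]. This is called propagation of chaos. To learn anything about the end of training from it, one must know where the limit goes and for how long the network follows it.

De Bortoli, Durmus, Fontaine and Şimşekli [1] considered stepsizes proportional to $N$. Their continuous model of SGD then converges to a McKean–Vlasov diffusion, whose diffusion coefficient $\Sigma$ is the variance of the stochastic gradient. They bound the mean-square error on $[0,T]$ by $C_T/N$, and prove that an invariant law exists for scalar weights. They also interpret the noise as an implicit regularization, because a constant $\Sigma$ gives the gradient flow of an entropy-regularized risk.

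The constant case, known as mean-field Langevin dynamics, is now well understood. For a convex loss the limit converges to a unique equilibrium [5, 6, 7], and propagation of chaos is uniform in time [8, 9]. One might expect these conclusions to survive when $\Sigma$ is elliptic and close to a constant.

In this paper we show that they fail for *every* non-constant noise profile, already with scalar weights and the square loss. We first prove that any such profile can approximately generate any finite-dimensional dynamics, with one data set for all small stepsizes. We deduce that the worst-case growth of $C_T$ is exactly exponential, and that the approximation breaks down at time $\log N$. We then characterize constant noise by each of four long-time properties. Finally, we show that decreasing stepsizes do not restore convergence, and that a strongly convex penalty does not restore uniqueness.

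## 2 Wide Networks and Their Noise Profile

A network with scalar weights predicts $N^{-1}\sum_k F_x(w^k)$ at the input $x$. For the square loss, a penalty $V$ and a random sample $(x,y)$, the coefficients of [1] are
$$h(w,\mu)=-\mathbb E\big[(\mu[F_x]-y)F_x'(w)\big]-V'(w),\qquad \Sigma(w,\mu)=\operatorname{Var}\big[(\mu[F_x]-y)F_x'(w)\big],$$
where $\mu[f]=\int f\,d\mu$. Let $\gamma$ be the stepsize parameter, $\alpha\in[0,1)$ its decay exponent and $M$ the batch size. Put $\theta=\gamma^{1/(1-\alpha)}/M$. In the regime $\beta=1$ of [1], the particle system and its limit are
$$dW^{k,N}_t=(t+1)^{-\alpha}\{h(W^{k,N}_t,\nu^N_t)\,dt+(\theta\Sigma(W^{k,N}_t,\nu^N_t))^{1/2}dB^k_t\},\tag{1}$$
$$dW^{k,\star}_t=(t+1)^{-\alpha}\{h(W^{k,\star}_t,\lambda_t)\,dt+(\theta\Sigma(W^{k,\star}_t,\lambda_t))^{1/2}dB^k_t\}.\tag{2}$$
Here $\nu^N_t$ is the empirical measure, $\lambda_t$ is the law of $W_t^{k,\star}$, and the Brownian motions are independent. Both systems start from the same i.i.d. weights. We write
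$$C_T=\sup_N\,N\,\mathbb E\sup_{t\le T}|W^{1,N}_t-W^{1,\star}_t|^2$$
for the best constant in [1, Theorem 2]. The proof there gives $C_T\le\exp(C(1+T)^2)$.

Except in Proposition 6, we work in the following special case of the assumptions of [1].

**A1.** $V=0$. The input takes finitely many values, with probabilities $\varpi_x$, and each $F_x$ is smooth and $2\pi$-periodic. The label is $y=\rho_*[F_x]\pm s_x$, with an independent fair sign and a smooth teacher density $\rho_*$. The *noise profile* $a=\sum_x\varpi_xs_x^2(F_x')^2$ is positive.

Under A1 we regard all laws as laws on $\mathbb T=\mathbb R/2\pi\mathbb Z$. The risk $\mathcal R(\mu)=\frac12\mathbb E(\mu[F_x]-y)^2$ is convex. With $r_x=\mu[F_x]-\rho_*[F_x]$,
$$\Sigma(\cdot,\mu)=a+\operatorname{Var}_x(r_xF_x').\tag{3}$$
Thus $\Sigma\ge a$, with equality at every minimizer of $\mathcal R$.

The *Langevin version* of (1) and (2) is obtained by replacing $\Sigma$ with $a$. Our constructions under A1 work for both versions. Unless stated otherwise $\alpha=0$, and $S_t$ denotes the map $\lambda_0\mapsto\lambda_t$.

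## 3 Long-Time Dynamics and Loss of Propagation of Chaos

Let $\mathsf B_r$ be the closed ball of radius $r$ in $\mathbb R^d$. An *inward field* is a smooth $X:\mathsf B_1\to\mathbb R^d$ with $z\cdot X(z)<0$ for $|z|=1$. Its flow is denoted by $\varphi_t$.

**Definition.** The data *realize $X$ within $\varepsilon$* if there are a smooth read-out $f:\mathbb T\to\mathbb R^d$ and $c,C,\theta_0>0$ with the following property. For every $\theta\in(0,\theta_0]$ there are smooth densities $(\rho^z)_{z\in\mathsf B_1}$ and a Lipschitz field $X_\theta$, whose forward flow $\varphi^\theta$ preserves $\mathsf B_1$, such that:

- (a) $\rho^z[f]=z$ and $S_t\rho^z=\rho^{\varphi^\theta_{c\theta t}(z)}$ for all $t\ge0$;
- (b) $\|X_\theta-X\|_\infty\le\varepsilon$ and $\operatorname{Lip}(\varphi_1^\theta-\varphi_1)\le\varepsilon$;
- (c) $\mathcal M_\theta=\{\rho^z:z\in\mathsf B_1\}$ is asymptotically stable for the weak topology on $\mathcal P(\mathbb T)$;
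- (d) $\rho^z\ge1/C$, $\ \|\rho^z-\rho^{z'}\|_\infty\le C|z-z'|^{1/4}$ and $\mathcal R(\rho^z)-\min\mathcal R\le C\theta^2$.

The read-out can be viewed as the predictions at $d$ test inputs. They follow $X_\theta$ exactly and forever, while the risk stays almost minimal.

**Theorem 1.** Let $a\in C^\infty(\mathbb T)$ be positive and non-constant. For every $d$, every inward field $X$ and every $\varepsilon>0$, there are data satisfying A1, with noise profile exactly $a$, that realize $X$ within $\varepsilon$. Moreover $\sup_\mu\|\Sigma(\cdot,\mu)-a\|_{C^1}\le\varepsilon$.

Theorem 1 prescribes the noise and designs the features. One can instead prescribe a standard neuron.

**Theorem 2.** Let $F_x(w)=\cos(wx)+\sin(wx)$ for $x\in\mathbb Z$. For every inward field $X$ and every $\varepsilon>0$, there are data satisfying A1, with $s_x\equiv1$ and $\|a-1\|_\infty\le\varepsilon$, that realize $X$ within $\varepsilon$. The read-out is $12\sqrt d$ times the vector of predictions at $d$ inputs outside the training set.

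The next result applies to the data of either theorem.

**Theorem 3.** There are an inward field $X$ in dimension $7$, an open ball $\mathsf O\subset\mathsf B_1$ and $\varepsilon,\delta>0$ with the following property. For any data realizing $X$ within $\varepsilon$, there is $C$ such that, for every $\theta\le\theta_0$ and almost every $z\in\mathsf O$, the systems started from $\rho^z$ satisfy
$$\mathbb P\Big(\sup_{t\le C\theta^{-1}\log N}|\nu^N_t[f]-\lambda_t[f]|>\delta\Big)\longrightarrow1.$$
Moreover $e^{c_1T}\le C_T\le e^{c_2T}$ for some $c_1,c_2>0$ and all large $T$.

By the upper bound, the error vanishes up to a small multiple of $\log N$, so the order of this horizon is exact. The failure occurs on a set of positive measure in an attracting manifold, and does not require starting at a saddle point. Theorems 1–3 are proved in Appendix D. They lead to the following dichotomy.

**Corollary 4.** Let $a\in C^\infty(\mathbb T)$ be positive. In the Langevin version, each property below holds for all data with profile $a$ and all $\theta>0$ if and only if $a$ is constant.

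- (i) The invariant law is unique.
- (ii) Every solution $\lambda_t$ converges.
- (iii) Some real functional on smooth positive densities is non-increasing along solutions, and constant only along stationary ones.
- (iv) For every initial law, smooth $f$ and $T_N=o(N)$, $\sup_{t\le T_N}|\nu^N_t[f]-\lambda_t[f]|\to0$ in probability.

If $a$ is not constant, each property fails on a fixed data set for all small $\theta$, in both versions.

*Proof.* Let $a$ be non-constant. Property (iv) fails by Theorem 3. For (i), realize a one-dimensional field with many sign changes. Each gives a zero of $X_\theta$, hence an invariant law.

For (ii) and (iii), realize $X(z)=(\frac14-|z|^2)z+(-z_2,z_1)$. For small $\varepsilon$, the annulus $\frac14\le|z|\le\frac34$ is forward invariant under $X_\theta$, with angular speed at least $\frac12$. The Poincaré–Bendixson theorem gives a non-constant periodic solution. By (c), all solutions starting near it also rotate forever.

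The converse is standard [5, 9]. For constant $a$, the strictly convex functional $\mathcal G=\mathcal R+\frac{\theta a}2\int\rho\log\rho$ decreases at rate $\int\rho\,|(\delta\mathcal G/\delta\rho)'|^2$. This rate vanishes only at its minimizer $\rho_\infty$. The smoothing property of Appendix A, LaSalle's principle and Dini's theorem give $S_t\mu\to\rho_\infty$ uniformly in $\mu$. This proves (i)–(iii).

For (iv), the coupling of [1] also applies to deterministic starting points, since the nonlinear copies are independent with average law $S_t\nu^N_0$. It gives
$$\mathbb E\sup_{t\le2T}|\nu^N_t[f]-S_t\nu_0^N[f]|^2\le C(T)/N.$$
Fix $T$ large, restart at each multiple of $T$, and take a union bound over the $o(N)$ windows. ∎

Letting the stepsize decay does not force convergence either.

**Proposition 5.** Let $\alpha\in(0,\frac12]$ and let $a$ be as in Theorem 1. There are data, with noise profile a multiple of $a$, such that for all small $\theta$ some solution of (2) satisfies $\mathcal R(\lambda_t)-\min\mathcal R=O(t^{-2\alpha})$ and does not converge.

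**Relation to existing results.** The long-time results [5–9] assume constant noise, as do the sharp rates of [10]. Sharp rates in $N$ with a non-constant diffusion coefficient are studied in [11]. For noiseless training, [12, 13] pass logarithmic time under structural or decay assumptions, and [14] gives lower bounds on the width. We know of no earlier result showing that constant noise is necessary for the convex theory.

Periodic McKean–Vlasov dynamics go back to Scheutzow [15]. Giacomin, Pakdaman, Pellegrin and Poquet [16] obtain arbitrary generic one-dimensional phase dynamics for active rotators. These models have non-gradient drifts, whereas our drift is the Wasserstein gradient of a convex quadratic risk. Chaudhari and Soatto [17] argued that anisotropic SGD noise produces cycles.

Our results concern the model (1), as do the theorems of [1]. In the discrete recursion all neurons share one sample, which creates a common noise [18]. At fixed width and small stepsize, SGD with label noise follows a gradient flow of the trace of the Hessian [19]. Theorem 2 shows that (2) has no description of this kind.

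The transport effect behind our constructions is that of Büttiker and Landauer [20, 21]. The idea of realizing vector fields on invariant manifolds of parabolic equations is surveyed by Poláčik [22]. The cone method comes from the theory of inertial manifolds [23].

We finish on the real line, where [1, Proposition 5] gives an invariant law if $V$ is strongly convex and $\Sigma$ is bounded below. That statement cannot be improved to uniqueness near any non-constant profile.

**Proposition 6.** Let $V\in C^3(\mathbb R)$ be strongly convex with $V''$ and $V'''$ bounded. Let $a\in C^\infty(\mathbb R)$ be non-constant, with $\inf a>0$ and $a,a',a''$ bounded. For all $\theta,\varepsilon>0$ there is a finite least-squares problem satisfying the assumptions of [1], with $a\le\Sigma\le a+\varepsilon$, for which (2) has at least three invariant laws.

The proof is in Appendix E.

## 4 Conclusion

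The long-time guarantees of convex mean-field Langevin dynamics characterize constant noise. For any other profile, the finite-horizon theory of [1] cannot be extended beyond logarithmic time without further assumptions on the data. Our examples are worst-case, and their manifolds are only shown to attract locally. Finding conditions on the data that exclude them remains open.

## A Preliminaries

### A.1 Notation and regularity

Integrals and densities on $\mathbb T$ refer to $dw/2\pi$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and product, and $\|u\|_\rho^2=\int u^2/\rho$. Primes are derivatives in $w$. Dots are derivatives in the slow time $\tau=\theta t/2$.

Fix the data and $\theta$. The coefficients of (2) are Lipschitz, so $S_t$ is a continuous semiflow on $\mathcal P(\mathbb T)$. The time derivative of a smooth moment of $\lambda_t$ is a polynomial in finitely many smooth moments. Hence the coefficients are smooth in $(t,w)$, with bounds independent of $\lambda_0$.

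By linear parabolic regularity, $\lambda_t$ has a smooth positive density $\rho$ for $t>0$, and up to $t=0$ if $\lambda_0$ has one. All derivatives of $\rho$ are bounded on $t\ge t_0>0$, uniformly in $\lambda_0$. In particular $S_t$ maps $\mathcal P(\mathbb T)$ continuously into $C^\infty(\mathbb T)$ for $t>0$.

### A.2 The reduced field

Let $U$ be a primitive of $\rho-\rho_*$, so that $r_x=-\langle U,F_x'\rangle$. Define
$$\mathcal Ku=\sum_x\varpi_x\langle u,F_x'\rangle F_x',\qquad q(u,v)=\sum_x\varpi_x\langle u,F_x'\rangle\langle v,F_x'\rangle(F_x')^2-\mathcal Ku\,\mathcal Kv.$$
Then $h=\mathcal KU$ and $\mathcal R-\min\mathcal R=\frac12\langle U,\mathcal KU\rangle$. The variance in (3) is $q(U,U)$. In the Langevin version, replace $q$ by $0$ throughout.

With $A=2\mathcal K/\theta$, the Fokker–Planck equation is $\dot\rho=J'$, where $J=(\Sigma\rho)'-\rho AU$. We choose the additive constant in $U$ at one time and propagate it so that $\dot U=J$. Thus
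$$J/\rho=\Sigma'+\Sigma(\log\rho)'-AU.\tag{4}$$

A *frame* consists of a smooth $a>0$, a smooth density $\rho_*$ and a smooth $\Psi:\mathbb T\to\mathbb R^d$. We require that $1,\Psi_1,\dots,\Psi_d$ be linearly independent, and that
$$\bar\rho_z=\rho_*+z\cdot\Psi'>0\qquad(z\in\mathsf B_2).$$
Let $E$ be the span of $1,\Psi_1,\dots,\Psi_d$. Let $\Pi$ and $P_\rho$ be the orthogonal projections onto $E$ for $\|\cdot\|$ and $\|\cdot\|_\rho$. Define $\mathsf z(u)\in\mathbb R^d$ by $\Pi u=\text{const}+\mathsf z(u)\cdot\Psi$. Since $\mathsf z$ vanishes on constants, integration by parts gives a smooth $f$ with $z:=\mathsf z(U)=\rho[f]$.

The *reduced field* is $\bar Y=\mathsf z(Y)$, where $Y(z)=P_{\bar\rho_z}(a\bar\rho_z)'$. Equivalently, $Y(z)\in E$ solves
$$\int\frac{\chi\,Y(z)}{\bar\rho_z}=\int\chi a'-\int(a\chi)'\log\bar\rho_z\qquad(\chi\in E).\tag{5}$$

Appendices B and C show that $z$ follows $\bar Y$ when the data constrain the directions orthogonal to $E$. Appendix D builds frames whose reduced field is close to a multiple of any given field.

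## B Technical results

**B1.** A frame is fixed. For each large integer $L$ we are given data satisfying A1, with teacher $\rho_*$ and profile $a_L$. There is $C_*$, independent of $L$, such that for all smooth $u,v$:

- (a) $F_x'\perp E$ whenever $\varpi_x>0$. Also $a_L\ge a$, $\ \|a_L-a\|_{C^1}\le C_*/L$ and $\|q(u,v)\|_{C^1}\le C_*\|u\|\|v\|$.
- (b) $\langle\mathcal Ku,u''\rangle\le C_*\|\mathcal Ku\|\|u\|$.
- (c) There is $\theta_0(L)>0$ such that $\|u'\|^2+\langle u,Au\rangle\ge L^2\|u-\Pi u\|^2$ for $\theta\le\theta_0(L)$.

By (a), $A$ vanishes on $E$, and $q$ vanishes if either argument lies in $E$.

Fix $\Lambda\ge2$ with $a\ge1/\Lambda$ and $2/\Lambda\le\bar\rho_z\le\Lambda/2$ on $\mathsf B_2$. Put
$$C_1=1+\sup_{\mathsf B_2}\|Y(z)\|+\sup_{\mathsf B_2}\|(a\bar\rho_z)'\|.$$
A smooth density is *tame* if
$$|z|\le2,\qquad1/\Lambda\le\rho\le\Lambda,\qquad\|J\|\le(\Lambda+1)C_1.$$
In Appendices B and C we assume B1, take $L$ large and let $\theta\le\theta_0(L)$. Constants $C$ depend on neither $L$ nor $\theta$. Constants $C_L$ may depend on $L$.

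**Lemma 7.** A tame density satisfies $\|\rho'\|+\|AU\|\le C$, $\ \|U-\Pi U\|\le CL^{-2}$, and
$$\|\rho-\bar\rho_z\|_\infty+\|\Sigma-a\|_{C^1}+\|P_\rho J-Y(z)\|\le CL^{-1/2}.$$

*Proof.* Let $u=U-\Pi U$, so that $\rho=\bar\rho_z+u'$. Since $\|U'\|_\infty\le C$, we have $\|u\|\le C$, and so $\|\Sigma\|_{C^1}\le C$. Equation (4) gives $\|Au\|\le C(1+\|u''\|)$. Multiplying (4) by $u''$ and using B1(b),
$$\Lambda^{-2}\|u''\|^2\le C\|u''\|+\langle Au,u''\rangle\le C(1+\|u''\|).$$
Thus $\|u''\|+\|Au\|\le C$. By B1(c), $L^2\|u\|^2\le\langle u,Au-u''\rangle\le C\|u\|$. Interpolation gives $\|u'\|_\infty\le C\|u\|^{1/4}\|u''\|^{3/4}\le CL^{-1/2}$, and B1(a) bounds $\Sigma-a$.

For $\chi\in E$, (4) gives $\int\chi J/\rho=\int\chi\Sigma'-\int(\Sigma\chi)'\log\rho$. The matrix and the right side of this system are within $CL^{-1/2}$ of those of (5). This bounds $P_\rho J-Y(z)$. ∎

Along a tame solution we consider linear equations of the form
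$$\dot D/\rho=\Sigma\,(mD')'+bD'-AD+\xi+Ag,\tag{6}$$
where $m\ge1/\Lambda$, $\ \|m\|_{H^1}+\|b\|\le C$ and $\|\xi\|\le CL^{-2}\|D\|$. By Lemma 7, there are two instances with $g=0$.

- **The flux.** Differentiating (4) in time gives (6) for $D=J$. Here $m=1/\rho$, $b=J/\rho^2$ and $\xi=\sigma'+\sigma\rho'/\rho$, with $\sigma=2q(U,J)$.
- **Differences.** Subtracting (4) for two tame solutions gives (6) for $D=U_1-U_2$, along $\rho=\rho_1$. Here $m=\int_0^1(\rho_2+sD')^{-1}ds$, $b=J_2/(\rho_1\rho_2)$ and $\xi=\sigma'+\sigma\rho_2'/\rho_2$, with $\sigma=q(U_1+U_2,D)$.

**Lemma 8.** Let $D$ solve (6). Put $p=P_\rho D$, $v=D-p$ and
$$\mathcal D=\|v'\|^2+\langle v,Av\rangle,\qquad\mathcal C=\|v\|_\rho^2-L^{-2}\|p\|^2.$$
Then, for $\chi\in E$ with $\|\chi\|=1$,
$$\tfrac d{d\tau}\|v\|_\rho^2\le-\Lambda^{-2}\mathcal D+CL^{-2}\|p\|^2+\langle g,Ag\rangle,\tag{7}$$
$$\int\frac{\chi\dot p}\rho=-\int(\Sigma\chi)'mp'+\int\chi bp'+O(\mathcal D^{1/2}+L^{-2}\|p\|),\tag{8}$$
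$$\dot{\mathcal C}\le-L\mathcal C+\langle g,Ag\rangle.\tag{9}$$
This remains true if $\theta\le\theta_0(L)$ depends on time.

*Proof.* Since $v$ minimizes $\|\cdot\|_\rho$ on $v+E$, we have $\|v\|\le\Lambda\|v-\Pi v\|$. By B1(c) and interpolation,
$$\|v\|\le CL^{-1}\mathcal D^{1/2},\qquad\|v\|_\infty\le CL^{-1/2}\mathcal D^{1/2}.$$
As $\dot p\in E$ and $\dot\rho=J'$, an integration by parts gives
$$\frac12\frac d{d\tau}\|v\|_\rho^2=\int\frac{v\dot D}\rho+\int J\Big(\frac{vv'}{\rho^2}-\frac{v^2\rho'}{\rho^3}\Big).$$
The last integral is at most $C(\|v\|_\infty\|v'\|+\|v\|_\infty^2)\le CL^{-1/2}\mathcal D$. In the first we insert (6) and use
$$\begin{aligned}
\int v\big(\Sigma(mv')'+bv'\big)&\le-\Lambda^{-2}\|v'\|^2+CL^{-1/2}\mathcal D,\\
\int v\big(\Sigma(mp')'+bp'+\xi\big)&\le CL^{-1}\mathcal D^{1/2}\|p\|+CL^{-2}\mathcal D,\\
\langle v,Ag-AD\rangle&\le-\tfrac12\langle v,Av\rangle+\tfrac12\langle g,Ag\rangle.
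\end{aligned}$$
The second line uses the equivalence of norms on $E$. Young's inequality gives (7) for large $L$.

Differentiating $\int\chi v/\rho=0$ gives $\int\chi\dot v/\rho=-\int J(\chi v/\rho^2)'=O(\mathcal D^{1/2})$. Testing (6) against $\chi$ removes the terms containing $A$ and yields (8).

In particular $\|\dot p\|\le C(\|p\|+\mathcal D^{1/2})$. Therefore
$$\dot{\mathcal C}\le-\tfrac12\Lambda^{-2}\mathcal D+CL^{-2}\|p\|^2+\langle g,Ag\rangle.$$
Since $\mathcal D\ge L^2\|v\|_\rho^2/C$, this implies (9) for large $L$. ∎

**Lemma 9.** Suppose a solution is tame at $\tau=0$, with $\|J\|\le C_1$ at that time. Then it stays tame as long as $|z|\le2$, and
$$\|J-Y(z)\|\le\Lambda C_1e^{-L\tau/2}+CL^{-1/2}.\tag{10}$$

*Proof.* While the solution is tame, (9) with $D=J$ gives $\|J-P_\rho J\|_\rho^2\le\Lambda C_1^2e^{-L\tau}+CL^{-2}$. With Lemma 7 this proves (10). It follows that $\|J\|<(\Lambda+1)C_1$, and Lemma 7 gives $1/\Lambda<\rho<\Lambda$. These inequalities are strict, so tameness can end only when $z$ leaves $\mathsf B_2$. ∎

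## C The invariant manifold

From now on, each inward field is extended smoothly to $\mathsf B_2$ so that $z\cdot X(z)>0$ for $\frac54\le|z|\le2$.

**Proposition 10.** Given $X$ and $\varepsilon$, there is $\eta>0$ with the following property. If B1 holds and $\|c_0^{-1}\bar Y-X\|_{C^1(\mathsf B_2)}\le\eta$ for some $c_0>0$, then for large $L$ the data realize $X$ within $\varepsilon$.

*Proof.* Choose $\eta$ so that $\bar Y$ has the same inward and outward signs as $X$, and so that $c_0^{-1}\bar Y$ and its flow satisfy (b) with $\varepsilon/2$. Call a solution *ancient* if it is defined and tame on $(-\infty,0]$.

*Step 1: each $\bar z\in\mathsf B_1$ equals $z(0)$ for some ancient solution.* Start from $\bar\rho_{z_0}$ with $|z_0|\le\frac32$. There $J=(a_L\bar\rho_{z_0})'$, so Lemma 9 applies. During $[0,L^{-1/2}]$ the point $z$ moves by $O(L^{-1/2})$. Afterwards $|\dot z-\bar Y(z)|\le CL^{-1/2}$.

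Stop $z$ when $|z|=2$. This exit is transversal, so the stopped path is continuous in $(\tau,z_0)$. If $|z_0|=\frac32$, the path stays in $|z|>\frac54$. By homotopy invariance of the Brouwer degree, for every $T$ some solution reaches $\bar z$ at time $T$ without being stopped. Shift time by $-T$ and let $T\to\infty$. The bounds of Appendix A.1 give a subsequence converging to an ancient solution.

*Step 2: uniqueness and invariance.* Let $D=U_1-U_2$ for two ancient solutions, normalized by $\Pi D(0)=(z_1(0)-z_2(0))\cdot\Psi$. Since $\|D(\tau)\|\le C(1+|\tau|)$, integrating (9) from $-\infty$ gives $\mathcal C\le0$. Thus $\|v\|\le CL^{-1}\|p\|$. As $\|p\|\le\|\Pi D\|+\|v\|$, we obtain
$$\|D(0)\|\le C|z_1(0)-z_2(0)|.$$
So the density at time $0$ is determined by $z=z(0)$. We call it $\rho^z$.

Interpolation with $\|D''\|\le C$ gives the Hölder bound in (d). Since $\mathcal K$ has finite rank, $\langle U,\mathcal KU\rangle\le C_L\|\mathcal KU\|^2\le C_L\theta^2$, which completes (d).

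The same use of (9) with $D=J$ gives $\mathcal C\le0$ on ancient solutions, and hence
$$\|J-Y(z)\|\le CL^{-1/2}.\tag{11}$$
In particular $\|J\|<C_1$. By Lemma 9, the solution from $\rho^z$ stays tame while $|z|\le2$, so its time shifts are ancient. By (11) and the inward sign, $|z|<1$ for all $\tau>0$. Thus $\mathcal M_\theta$ is forward invariant.

Put $X_\theta(z)=c_0^{-1}\mathsf z(J(\rho^z))$. This is a polynomial in finitely many smooth moments of $\rho^z$, each of which is Lipschitz in $z$. We obtain (a) with $c=c_0/2$, and (11) gives the first half of (b).

*Step 3: stability.* Consider the initial laws whose solution satisfies $1/\Lambda<\rho<\Lambda$ and $\|J\|<C_1$ at $\tau=1$, and $|z|<1$ on $[1,2]$. By Appendix A.1 they form an open set, and this set contains $\mathcal M_\theta$. By (10), these solutions remain tame with $|z|\le1$ for all $\tau\ge1$.

Any limit of such solutions, evaluated at times tending to infinity, therefore lies on an ancient solution and belongs to $\mathcal M_\theta$. So this neighborhood is attracted uniformly. Forward invariance and continuity over bounded times then give (c).

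*Step 4: the Lipschitz estimate.* Take two solutions in $\mathcal M_\theta$ on $[0,1/c_0]$. Let $D$ be as in Step 2 and $\Delta=|z_1(0)-z_2(0)|$. By (7), (8) and Young's inequality, $\frac d{d\tau}(\|p\|^2+\|v\|_\rho^2)\le C\|p\|^2$. Together with Step 2 and (7), this gives
$$\|p\|\le C\Delta,\qquad\|v\|\le CL^{-1}\Delta,\qquad\int\mathcal D\,d\tau\le CL^{-2}\Delta^2.$$
Let $\zeta=\mathsf z(p)$, so that $p'=\zeta\cdot\Psi'$. Differentiating (5) in the direction $\zeta$ gives
$$\int\frac{\chi\,\nabla Y(z)\zeta}{\bar\rho_z}=-\int\frac{(a\chi)'p'}{\bar\rho_z}+\int\frac{\chi Y(z)p'}{\bar\rho_z^2}.$$
By Lemma 7 and (11),
$$\|m-1/\bar\rho_{z_1}\|_\infty+\|b-Y(z_1)/\bar\rho_{z_1}^2\|\le C(L^{-1/2}+\Delta).$$
Comparison with (8) yields
$$|\dot\zeta-\nabla\bar Y(z_1)\zeta|\le C(L^{-1/2}+\Delta)\Delta+C\mathcal D^{1/2}.$$
Moreover $|\zeta-(z_1-z_2)|\le CL^{-1}\Delta$, and $z_1$ stays within $CL^{-1/2}$ of the orbit of $\bar Y$ from $z_1(0)$.

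Let $\bar\varphi_1$ be the time-one map of $c_0^{-1}\bar Y$. Grönwall's lemma and $\Delta\to0$ bound the pointwise Lipschitz constant of $\varphi_1^\theta-\bar\varphi_1$ by $CL^{-1/2}$ at every point. Since $\mathsf B_1$ is convex, (b) follows. ∎

## D Proofs of the main results

### D.1 Proof of Theorem 1

We give the teacher very small density on a few arcs where $a'\ne0$. The flux through these bottlenecks can then be prescribed as a function of $z$.

*Step 1: the bottlenecks.* Since $a$ is periodic and non-constant, $a'$ takes both signs. Choose disjoint sets $\mathsf I_0,\dots,\mathsf I_d$ with $\int_{\mathsf I_i}a'=0$, each the union of a closed arc in $\{a'>0\}$ and a closed arc in $\{a'<0\}$. Let $\mathsf I$ be their union.

Constants and the functions $\log(1+z\cdot v)$ with $|v|\le\frac14$ span a dense subspace of $C^1(\mathsf B_2)$. Indeed, derivatives in $v$ at $0$ give all non-constant monomials. For $1\le j\le d$, approximate $|\mathsf I_j|X_j$ by a finite sum
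$$t_j-\sum_l\beta_{jl}\log(1+z\cdot v_{jl}).$$
For small $\kappa>0$, choose disjoint arcs in the interior of $\mathsf I_j$ on which $a'$ has integrals $\kappa\beta_{jl}$. Their total length is $O(\kappa)$.

Let $v(w)$ be a fine mollification of the function equal to $v_{jl}$ on these arcs and to $0$ elsewhere. Then $|v|\le\frac14$, and $v$ is supported in the interior of $\mathsf I\setminus\mathsf I_0$. With $t_0=0$, put
$$\Theta_i(z)=\frac{\kappa t_i-\int_{\mathsf I_i}a'\log(1+z\cdot v)}{\int_{\mathsf I_i}(1+z\cdot v)^{-1}}.$$
The denominator is $|\mathsf I_i|+O(\kappa)$ in $C^1(\mathsf B_2)$. Hence $\Theta_0=0$, and $\kappa^{-1}(\Theta_1,\dots,\Theta_d)$ is as close to $X$ in $C^1$ as we wish. We now fix $\kappa$ and $v$.

*Step 2: the frame.* Let $\mathbf c_0=(1,0)$ and $\mathbf c_j=(1,\mathbf e_j)$, where $(\mathbf e_j)$ is the standard basis of $\mathbb R^d$. These vectors form a basis of $\mathbb R^{d+1}$. Choose smooth functions on $\mathbb T$ as follows:

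- $\chi^0=(1,\chi_1^0,\dots,\chi_d^0)$ equals $\mathbf c_i$ near $\mathsf I_i$;
- $\zeta:\mathbb T\to\mathbb R^d$ satisfies $\zeta'=v$ near $\mathsf I$;
- $\rho^0\ge0$ vanishes exactly on $\mathsf I$, and $\log\rho^0$ is integrable off $\mathsf I$. For instance, let it vanish like $\exp(-\operatorname{dist}(\cdot,\mathsf I)^{-1/2})$.

For small $s>0$ set
$$\chi=\chi^0+s(0,\zeta),\qquad\Psi_j=s\chi_j,\qquad\rho_*=\rho^0+s^2.$$
On a fixed neighborhood of $\mathsf I$ we have $\bar\rho_z=\rho^0+s^2(1+z\cdot v)$. Elsewhere $\bar\rho_z=\rho^0+O(s)$, with $\rho^0$ bounded below. So $\bar\rho_z>0$. We may ignore normalization, since dividing $\rho_*$ and $\Psi$ by $\int\rho_*$ leaves $\bar Y$ unchanged.

Write $Y=y\cdot\chi$. Then (5) reads $Gy=\mathbf b$, with $G=\int\chi\chi^\top/\bar\rho_z$. As $s\to0$, dominated convergence gives, in $C^1(\mathsf B_2)$,
$$s^2G\to\sum_i\mathbf c_i\mathbf c_i^\top\int_{\mathsf I_i}\frac1{1+z\cdot v},\qquad\mathbf b\to\mathbf b_*-\sum_i\mathbf c_i\int_{\mathsf I_i}a'\log(1+z\cdot v),$$
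where
$$\mathbf b_*=\int\chi^0a'-\int_{\mathbb T\setminus\mathsf I}(a\chi^0)'\log\rho^0.$$
The terms in $\log s$ cancel because $\int_{\mathsf I_i}a'=0$, and $\chi-\chi^0$ contributes $O(s|\log s|)$.

Multiplying $\rho^0$ by $\exp(u\cdot(a\chi^0)')$, with $u\in\mathbb R^{d+1}$, changes $\mathbf b_*$ by $-Hu$. Here $H$ is the Gram matrix of $(a\chi^0)'$ on $\mathbb T\setminus\mathsf I$. It is invertible, because just outside $\mathsf I_i$ we have $(a\chi^0)'=a'\mathbf c_i$ with $a'\neq0$.

We can therefore arrange $\mathbf b_*=\kappa\sum_it_i\mathbf c_i$. Then $s^{-2}\mathbf c_i\cdot y\to\Theta_i$ for each $i$. Since $\bar Y_j=y_j/s$, we get $\bar Y_j/s\to\Theta_j$. Fix $s$ so small that the closeness required in Proposition 10 holds with $c_0=s\kappa$.

*Step 3: the data.* The theorem of Lazarev and Lieb [24] states that, for finitely many integrable functions $u_j$ on an interval, there is a smooth real $\vartheta$ with $\int u_je^{\mathrm i\vartheta}=0$ for all $j$.

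Write $a=\sigma_1^2+\sigma_2^2$, where each $\sigma_l$ is smooth and vanishes on an open arc. The theorem gives smooth functions $\sigma_le^{\mathrm i\vartheta_l}$ on $\mathbb T$ that are orthogonal to $E$. Their real and imaginary parts $g_1,\dots,g_4$ satisfy $\sum g_i^2=a$. Let $E_1$ be their span and $H_1=(E\oplus E_1)^\perp$.

The form $\|u'\|^2$ on $H_1$ has an orthonormal eigenbasis $(\phi_i)$, with eigenvalues $\mu_i\geq0$. Each $\phi_i$ is smooth, since $\phi_i''+\mu_i\phi_i\in E\oplus E_1$.

Take $n+4$ equally likely inputs and a small $\iota>0$. Four inputs have $F_x'=\iota g_i$ and $s_x=\sqrt{n+4}/\iota$. The others have $F_x'=\iota\phi_i$, for $i\le n$, and $s_x=0$. These derivatives have mean zero, so the features are periodic. The noise profile is exactly $a$.

We have $\mathcal K=\mathcal K_1+\mathcal K_2$ with orthogonal ranges. The operator $\mathcal K_1$ is positive definite on $E_1$, and $\mathcal K_2$ is a multiple of the projection onto $\phi_1,\dots,\phi_n$. Write $u=u_0+u_1$ with $u_0\in E\oplus E_1$ and $u_1\in H_1$. Then $\langle\mathcal K_2u,u_1''\rangle\le0$, so
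$$\langle\mathcal Ku,u''\rangle\le\langle(\mathcal K_1u)'',u\rangle+\langle\mathcal K_2u,u_0''\rangle\le C_*\|\mathcal Ku\|\|u\|.$$
The constant depends only on $E\oplus E_1$. This is B1(b).

Let $R_n$ be the projection onto $\{\phi_i:i>n\}$. It vanishes on constants and tends to $0$ strongly. By Rellich's theorem, $\|R_nu\|\le\|u'\|/L$ for $n=n(L)$ large. Next choose $\iota$ so small that $q=O(\iota^4)$ satisfies B1(a) and the last assertion of Theorem 1. For small $\theta$ we have $A\ge L^2$ on the range of $\mathcal K$, which gives B1(c). Proposition 10 concludes. ∎

### D.2 Proof of Theorem 2

The functions $e_k(w)=\cos kw+\sin kw$, $k\in\mathbb Z$, form an orthonormal basis. They satisfy $e_k'=ke_{-k}$ and $e_{-k}^2=1-\sin2kw$.

For integers $0<k_1<\dots<k_d\le2k_1$, put
$$\chi=(1,-e_{-k_1},\dots,-e_{-k_d}),\qquad\Psi_j=\frac{\chi_j}{12\sqrt d\,k_j},\qquad\psi_j=\Psi_j'=\frac{e_{k_j}}{12\sqrt d}.$$
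Then $|z\cdot\psi|\le\frac14$ on $\mathsf B_2$. Let $r(\phi)=1+\frac14\sin\phi$, and define
$$\bar G(z)=\iint\frac{\chi\chi^\top(w)}{r(\phi)+z\cdot\psi(w)},\qquad\hat X=\Big(0,\frac{k_1}{k_1}X_1,\dots,\frac{k_1}{k_d}X_d\Big).$$

*Step 1: the frequencies.* We have $\frac23\le\bar G\le2$, and $\bar G\hat X$ is bounded in $C^2(\mathsf B_2)$ independently of the $k_j$. Fix $\eta>0$. By compactness there is a degree $n$, also independent of the $k_j$, such that $\bar G\hat X$ is within $\eta$ in $C^1$ of a polynomial map $Q$ of degree at most $n$.

Take $k_j=R^d+R^{j-1}$ with $R=2n+3$. Reducing modulo $R,R^2,\dots,R^d$ shows that $\sum m_jk_j=0$ with $|m_j|\le2n+2$ forces $m=0$.

The functions $\chi_j\psi^\nu$, for $0\le j\le d$ and multi-indices $|\nu|\le n$, are then linearly independent. Indeed, a linear combination has the form $Q_0(\cos\phi)+\sum_j\sin\phi_j\,Q_j(\cos\phi)$, evaluated at $\phi_j=k_jw-\pi/4$. Distinct Fourier modes in $\phi\in\mathbb T^d$ have distinct frequencies in $w$. A vanishing combination therefore vanishes on all of $\mathbb T^d$, and parity gives $Q_j=0$ for each $j$.

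Consequently there is a trigonometric polynomial $g$ with
$$\int g\,\chi\,(1+z\cdot\psi)^n=Q(z).$$

*Step 2: the frame.* For a polynomial $P$, let
$$T_P(u)=\int\frac{\cos^2\phi\,P(\sin\phi)}{r(\phi)+u}.$$
These functions are dense in $C^1[-\frac14,\frac14]$. Indeed, approximate identities put $1/(v+u)$ in their closure for all $v$ near $1$. Differentiation in $v$ gives all powers $(1+u)^{-m}$, $m\ge1$, whose span is dense. Choose $P$ so that $\int g\chi\,T_P(z\cdot\psi)$ is within $\eta$ of $Q$ in $C^1$.

Set
$$a=1+\frac{\sin2Kw}{2K\kappa^2},\qquad\rho_*=r(2Kw)-\kappa\,g(w)\cos(2Kw)P(\sin2Kw).$$
For small $\kappa$ and then a large integer $K$, this is a frame, and $\rho_*[e_{k_j}]=0$. The read-out is therefore $f_j=12\sqrt d\,e_{k_j}$.

With $Y=y\cdot\chi$, equation (5) reads $Gy=\mathbf b$, where
$$\mathbf b=-\int a\chi'(1+\log\bar\rho_z)-\kappa^{-2}\int\chi\cos(2Kw)\log\bar\rho_z.$$
The first term is bounded in $C^1(\mathsf B_2)$, uniformly in $\kappa$ and $K$. As $K\to\infty$, the variable $2Kw$ averages to an independent angle $\phi$. Expand the logarithm in $\kappa$. The term of order zero vanishes, since $\int\cos\phi\,\log(r(\phi)+u)=0$.

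Letting $K\to\infty$ and then $\kappa\to0$, we obtain in $C^1(\mathsf B_2)$
$$G\to\bar G,\qquad\kappa\mathbf b\to\int g\chi\,T_P(z\cdot\psi).$$
So $\kappa y$ is eventually within $C\eta$ of $\hat X$, with $C$ depending only on $d$. Since $\bar Y_j=12\sqrt d\,k_jy_j$, the closeness required in Proposition 10 holds with $c_0=12\sqrt d\,k_1/\kappa$ when $\eta$ is small. We also take $K$ so large that $\|a-1\|_\infty<\min(\varepsilon,1)/2$.

*Step 3: the data.* Let $\omega_k=L^{-5}$ for $0<|k|\le L$ with $k\notin\{k_1,\dots,k_d\}$, and $\omega_k=0$ otherwise. Add $\frac12(1\mp(2K\kappa^2)^{-1})$ to $\omega_{\pm K}$. Give input $k\ne0$ the probability $\omega_k/k^2$, and put the remaining mass on input $0$.

The profile is $a_L=\sum_k\omega_k(1-\sin2kw)\ge a$, with $\|a_L-a\|_{C^1}\le CL^{-3}$. The bound on $q$ holds because $\sum\omega_k|k|^3$ is bounded in $L$. Finally $\mathcal Ke_{-k}=\omega_ke_{-k}$, so $\langle\mathcal Ku,u''\rangle\le0$, and B1(c) holds for $\theta\le L^{-7}$. Proposition 10 concludes. ∎

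### D.3 Proof of Theorem 3

*Step 1: separation of orbits.* Embed the suspension of a hyperbolic automorphism of the two-torus in the interior of $\mathsf B_1\subset\mathbb R^7$. Extend it to an inward field $X$ that contracts the normal directions. This gives a hyperbolic attractor.

After multiplying $X$ by a large constant, the attractor has the usual unstable cone field [25]. That is, it has a compact neighborhood $\mathsf K$ with $\varphi_1(\mathsf K)\subset\operatorname{int}\mathsf K$, carrying a continuous field of closed cones $\mathsf C_z$ with non-empty interior. The map $\nabla\varphi_1(z)$ sends $\mathsf C_z\setminus\{0\}$ into the interior of $\mathsf C_{\varphi_1(z)}$, and stretches these vectors by a factor of at least $3$.

Let $\Phi=\varphi_1^\theta$. By (b), $\|\Phi-\varphi_1\|_\infty\le C\varepsilon$ and
$$\Phi(z')-\Phi(z)=\nabla\varphi_1(z)(z'-z)+O\big((\varepsilon+|z'-z|)\,|z'-z|\big).$$
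Take $\varepsilon$ and $\delta$ small, so that $\Phi(\mathsf K)\subset\mathsf K$. If $z,z'\in\mathsf K$, $z'-z\in\mathsf C_z$ and $|z'-z|\le2\delta$, then $\Phi(z')-\Phi(z)$ lies in $\mathsf C_{\Phi(z)}$ and has length at least $2|z'-z|$.

Choose a ball $\mathsf O\subset\mathsf K$ on which one fixed direction lies in every cone. For any sequence $(\zeta_i)$, the set
$$\{z\in\mathsf O:|\Phi^i(z)-\zeta_i|\le\delta\text{ for }0\le i\le n\}$$
meets each line of that direction in a set of diameter at most $2^{1-n}\delta$. By Fubini's theorem, its Lebesgue measure is at most $C2^{-n}$.

*Step 2: change of measure.* Let $\mathbb P_z$ be the law of (1) started from $(\rho^z)^{\otimes N}$. Let $\mathsf A_z$ be the event that $|\nu^N_{i/(c\theta)}[f]-\Phi^i(z)|\le\delta$ for all $i\le n$.

Partition $\mathsf O$ into at most $CN^{28}$ cells $\mathsf Q$ of diameter at most $N^{-4}$, and choose points $z_{\mathsf Q}\in\mathsf Q$. By (d), $\rho^z\le(1+C/N)\rho^{z_{\mathsf Q}}$ for $z\in\mathsf Q$. The dynamics (1) does not depend on $z$, so $\mathbb P_z\le e^C\mathbb P_{z_{\mathsf Q}}$. By Step 1,
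$$\int_{\mathsf O}\mathbb P_z(\mathsf A_z)\,dz\le e^C\sum_{\mathsf Q}\mathbb E_{z_{\mathsf Q}}\operatorname{Leb}\{z\in\mathsf O:\mathsf A_z\text{ occurs}\}\le CN^{28}2^{-n}.$$
For $n=\lceil30\log_2N\rceil$ this is summable in $N$. Thus $\mathbb P_z(\mathsf A_z)\to0$ for almost every $z$. Since $\lambda_{i/(c\theta)}[f]=\Phi^i(z)$, the first assertion follows, with horizon $T_N=n/(c\theta)$.

*Step 3: the constant.* We have
$$|\nu_t^N[f]-\lambda_t[f]|\le\frac{\operatorname{Lip}f}N\sum_k|W_t^{k,N}-W_t^{k,\star}|+\Big|\frac1N\sum_kf(W_t^{k,\star})-\lambda_t[f]\Big|.$$
By independence, Itô's formula and Doob's inequality, the supremum of the last term over $[0,T]$ has second moment at most $C(1+T)^2/N$. Step 2 and exchangeability therefore give $C_{T_N}\ge N/C$ for large $N$. As $C_T$ is non-decreasing, it grows at least exponentially.

For the upper bound, let $\mathcal E_j=\mathbb E\sup_{t\le j}|W_t^{1,N}-W_t^{1,\star}|^2$. The coupling estimate of [1], applied on $[j,j+1]$ with the error at time $j$ as initial error, gives $\mathcal E_{j+1}\le C(\mathcal E_j+1/N)$. Here $C$ is independent of $j$ and $N$, and iteration finishes the proof. ∎

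### D.4 Proof of Proposition 5

Take the data of Theorem 1 for the rotating field in Corollary 4. Multiply all features and labels by a constant $n$, which multiplies $h$ by $n^2$ and $\Sigma$ by $n^4$. Put
$$d\tau=\tfrac12n^4\theta(t+1)^{-2\alpha}dt,\qquad\theta_t=n^2\theta(t+1)^{-\alpha}.$$
The solution then satisfies (4) for the original data, with $A=2\mathcal K/\theta_t$. Assume $n^2\theta\le\theta_0$, and start from $\rho^z\in\mathcal M_{n^2\theta}$ with $|z|=\frac12$.

Now $D=J$ solves (6) with $g=-\frac\alpha{t+1}\frac{dt}{d\tau}U$. While the solution is tame, Lemma 7 gives $\langle U,AU\rangle\le C_L\theta_t$. Hence
$$\int\langle g,Ag\rangle\,d\tau\le C_Ln^{-2}\int_0^\infty(t+1)^{\alpha-2}dt\le1/L$$
for $n$ large, independently of $\theta$.

Since $\mathcal C(0)\le0$, (9) gives $\mathcal C\le1/L$. As in Lemma 9, the solution stays tame, satisfies (11), and remains in the annulus with angular speed in $\tau$ bounded below. For $\alpha\le\frac12$ we have $\tau\to\infty$, so $\lambda_t[f]$ rotates forever. The excess risk is at most $C_L\theta_t^2$. ∎

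## E Several invariant laws on the real line

We prove Proposition 6. For a bounded smooth $F$ with compactly supported derivative, let
$$\rho_u\propto\frac1a\exp\Big(-\frac2\theta\int_0^w\frac{V'+uF'}a\Big),\qquad m(u)=\rho_u[F].$$

*Step 1: $m$ can increase.* Choose $w_1<w_2$ with $a_1=a(w_1)\ne a_2=a(w_2)$. Let $F$ be a mollification of the step function with values $0$, $a_1$ and $a_1-a_2+\kappa a_2$ on the three intervals cut out by $w_1,w_2$. As the mollification is removed, $\rho_u$ tends to the density proportional to $\rho_0e^{-2uG/\theta}$, where $G$ takes the values $0,1,\kappa$ on these intervals. It suffices to find $u_1<u_2$ with $m(u_1)<m(u_2)$ in this limit.

For $\kappa=0$, the limit $m(+\infty)$ lies strictly between $0$ and $a_1-a_2$. Fix $u_1$ with $m(u_1)<\max(0,a_1-a_2)$. Now take $\kappa\ne0$ small, with the sign of $a_2-a_1$. This changes $m(u_1)$ by $O(\kappa)$. As $u\to+\infty$ the mass concentrates where $G$ is smallest, so
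$$m(+\infty)=\max(0,a_1-a_2)+O(\kappa).$$
Hence $m(u_2)>m(u_1)$ for large $u_2$.

Fix such a smooth $F$, a value $y\in(m(u_1),m(u_2))$ and a large $n$. Since $m$ is bounded, $n^2(m(u)-y)-u$ has signs $+,-,+,-$ at some points $u_0<u_1<u_2<u_3$.

*Step 2: the data.* With probability $1-\delta$, use the feature $nF$ and the label $ny$. With probability $\delta/2$ each, use the features $g_1,g_2$ defined by
$$g_1+\mathrm ig_2=\sqrt2\exp\Big(\mathrm i\int_0^w\sqrt a\Big),$$
with labels $\pm\delta^{-1/2}$. All features are bounded with three bounded derivatives, and $(g_1')^2+(g_2')^2=2a$.

The coefficients depend on $\mu$ only through $u=n^2(\mu[F]-y)$ and $r_i=\mu[g_i]$. Uniformly for bounded $(u,r)$,
$$h=-V'-uF'+O(\delta),\qquad a\le\Sigma\le a+O(\delta).$$
With $(u,r)$ frozen, the diffusion has the invariant density $\rho_{u,r}\propto\Sigma^{-1}\exp(2\int_0^wh/(\theta\Sigma))$. Strong convexity of $V$ gives a uniform Gaussian bound on these densities. So $\rho_{u,r}$ is continuous in $(u,r)$ in $L^1$, and converges to $\rho_u$ locally uniformly as $\delta\to0$.

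For small $\delta$, consider the map
$$(u,r)\mapsto\big(n^2(\rho_{u,r}[F]-y)-u,\ \rho_{u,r}[g_1]-r_1,\ \rho_{u,r}[g_2]-r_2\big).$$
On each box $[u_i,u_{i+1}]\times[-2,2]^2$, $i=0,1,2$, each component has strictly opposite signs on the corresponding pair of faces. The Poincaré–Miranda theorem gives a zero in the interior of each box. These zeros define three distinct invariant laws of (2). ∎
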